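\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\cond}{\operatorname{cond}}

\title{De Casteljau subdivision with a nearly linear number\\
of convex combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The de Casteljau algorithm subdivides a B\'ezier curve of degree \(n\) with
\(n(n + 1)/2\) convex combinations. It owes its accuracy to the absence of
negative weights, a property that the known faster methods give up. This paper
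shows that the same control points can be obtained exactly with
\(\bigO{n \log^6 n}\) convex combinations of two points, arranged in
\(\bigO{\log^2 n}\) rounds. The weights are derived from a table that depends
only on \(n\) and whose preparation is not counted. The main tool is an exact,
subtraction-free algorithm of nearly linear cost for evaluating a polynomial at
prescribed positive nodes with polynomially bounded ratios. Similar algorithms
follow for degree elevation, positive Taylor shifts and B\'ezier simplices of
fixed dimension. For fixed \(K\), a compensated version computes every
control point as if in \(K\) times the working precision with
\(\bigO{n \log^6 n}\) flops, provided that no underflow or overflow occurs and
the unit round-off is small compared with \(1/\log^2 n\). The growth factor in
its error bound is \(\bigO{\log^2 n}\) in place of \(\bigO{n^K}\). All gains
are asymptotic.
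\end{abstract}

\section{Introduction}

Rendering, intersection and root-finding methods for B\'ezier curves rely on
subdivision. Let \(p(s) = \sum_{j = 0}^n b_j B_{j, n}(s)\), where
\(B_{j, n}(s) = \binom{n}{j} (1 - s)^{n - j} s^j\), and fix \(0 < s < 1\). The
restriction of \(p\) to \([0, s]\) has the control points
\begin{equation}\label{left-points}
  c_i = \sum_{j = 0}^i b_j B_{j, i}(s), \qquad 0 \leq i \leq n.
\end{equation}
The single value \(c_n = p(s)\) can be found in linear time
(\cite{Schumaker1986}), but the de Casteljau algorithm spends
\(n(n + 1)/2\) convex combinations to find all of them. In return, each
computed control point has its own error bound
(\cite{Mainar1999, Hermes2019}):
\begin{equation}\label{classical-bound}
  \frac{\left|c_i - \widehat{c}_i\right|}{\left|c_i\right|} \leq
  \bigO{n \mach} \times \cond_i, \qquad
  \cond_i = \frac{\sum_{j = 0}^i \left|b_j\right| B_{j, i}(s)}{\left|c_i\right|}.
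\end{equation}
Here \(\mach\) is the unit round-off. For example, if all \(b_j \geq 0\), then
every \(c_i\) has small relative error, however much the \(c_i\) differ in size.

Compensation strengthens this bound. Building on \cite{Ogita2005} and
\cite{Jiang2010}, Hermes \cite{Hermes2019} gave a \(K\)-compensated
de Casteljau algorithm that takes \(\bigO{K^2 n^2}\) flops. For fixed \(K\),
and up to terms of higher order in \(\mach\), his analysis gives
\begin{equation}\label{hermes-bound}
  \frac{\left|c_i - \widehat{c}_i\right|}{\left|c_i\right|} \leq
  \mach + \bigO{n^K \mach^K} \times \cond_i.
\end{equation}

The quadratic cost can be avoided if cancellation is allowed. Up to diagonal
scalings, \eqref{left-points} is a convolution with the sequence \(1/j!\), so
the fast Fourier transform (FFT) applies, as it does to the Taylor shift
(\cite{Aho1975}). Wo\'zny and Chudy \cite{Wozny2025} developed this into an
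\(\bigO{n \log n}\) subdivision method. They report that it is unstable, and
that rescaling gives satisfactory results only up to about degree \(50\).
Potter and Duraiswami \cite{Potter2017} gave a much better behaved recursive
method for Pascal matrices, also based on the FFT. No bound of the
form~\eqref{classical-bound} is known for these methods.

For the related problem of evaluation at many points, the classical fast
algorithm (\cite{Borodin1974}) also relies on cancellation. Moroz
\cite{Moroz2021} and Imbach and Moroz \cite{Imbach2023} obtained accurate
algorithms of nearly linear cost by piecewise approximation. The second of these
has a componentwise error bound at arbitrary complex points, and chooses its
pieces according to the target precision and the sizes of the coefficients.

We ask whether de Casteljau's own kind of algorithm, an exact and fixed sequence
of convex combinations, has to be quadratic. There are reasons to expect so.
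Multiplying two general polynomials with only additions and multiplications
and no negative constants takes quadratically many operations
(\cite{Schnorr1976, Jerrum1982}; see \cite{Fomin2016} for more on
subtraction-free complexity). Also, the count \(n(n + 1)/2\) is optimal
if each step must replace a point by a combination with its neighbor in the
control polygon (Section~\ref{sec:fast-specified}).

Nevertheless, we prove that \(\bigO{n \log^6 n}\) convex combinations suffice
for every \(0 < s < 1\) (Theorem~\ref{thm:main}). The weights are derived from
\(s\) and a table that depends only on \(n\). The table is given by explicit
formulas, which do involve subtraction, and the work of preparing it is not
counted. Since the algorithm is exact, the same sequence of steps serves every
precision. Its \(K\)-compensated form takes \(\bigO{K^3 n \log^6 n}\) flops
when the weights are supplied to \(K\) words, and for fixed \(K\) it satisfies
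\begin{equation}\label{new-bound}
  \frac{\left|c_i - \widehat{c}_i\right|}{\left|c_i\right|} \leq
  \mach + \bigO{\mach^2} + \bigO{\mach^K \log^2 n} \times \cond_i
\end{equation}
if \(\mach \log^2 n\) is sufficiently small and no underflow or overflow occurs
(Theorem~\ref{thm:compensated}). So the dependence on the degree improves in
both the cost and the error bound, already for \(K = 1\).

The proof has three parts. First, a convolution needs no subtraction and is
still fast if its kernel is very close to a geometric sequence. This uses the
idea behind Hrube\v{s}'s \(\epsilon\)-sensitive monotone computations
(\cite{Hrubes2020}). Second, there are kernels of this kind whose generating
function vanishes at very many prescribed points near \(-1\). This is the main
new ingredient. Multiplying a polynomial by such a function and discarding the
odd terms nearly halves its length, and its values at the corresponding points
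near \(+1\) can still be recovered. The step is modeled on Graeffe's method as
used in \cite{Bostan2021}, and we iterate it in the pattern of a butterfly
algorithm (\cite{Candes2009}). Third, Euler's beta integral and Gaussian
quadrature reduce subdivision to evaluation at positive nodes.

Section~\ref{sec:notation} fixes the model of computation and recalls the facts
about round-off that we need. Section~\ref{sec:evaluation} treats evaluation at
many points. Section~\ref{sec:fast} derives the subdivision algorithm and its
relatives, and Section~\ref{sec:compensated} gives the compensated version with
its forward error analysis.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point and Error-Free Transformations}

We work in binary floating point arithmetic with rounding to nearest, assume
that there is no underflow or overflow, and write
\(\gamma_k = k \mach / (1 - k \mach)\). The error-free transformations
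\texttt{TwoSum} and \texttt{TwoProd} return the rounded sum or product of two
floating point numbers together with its exact rounding error, using
\(\bigO{1}\) flops. Running \texttt{TwoSum} along a list gives \texttt{VecSum}.
The algorithm \texttt{SumK} applies \texttt{VecSum} \(K - 1\) times and then
adds up the list.

\begin{theorem}[\cite{Ogita2005}, Lemma 4.2 and Proposition 4.10]
\label{thm:oro}
Let \(a_1, \ldots, a_M\) be floating point numbers with \(4 M \mach \leq 1\),
and put \(a = \sum a_j\) and \(A = \sum \left|a_j\right|\). In \(\bigO{M}\)
flops, \texttt{VecSum} returns a rounded sum and \(M - 1\) error terms. These
\(M\) numbers add up to \(a\) exactly, and the absolute values of the error
terms add up to at most \(\gamma_{M - 1} A\). For \(K \geq 3\),
\begin{equation}\label{sum-k}
  \left|\mathtt{SumK}(a_1, \ldots, a_M; K) - a\right| \leq
  \left(\mach + 3 \gamma_{M - 1}^2\right) \left|a\right| + \gamma_{2M - 2}^K A.
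\end{equation}
\end{theorem}

We use \eqref{sum-k} only with \(M = K\). It then holds for \(K \leq 2\) as
well, because the result is the correctly rounded sum.

\subsection{Positive Schemes}

A \textit{scheme} with inputs \(x_1, \ldots, x_n\) is a list of steps
\begin{equation}\label{step}
  y = \alpha y' + \beta y'',
\end{equation}
where \(y'\) and \(y''\) are inputs or results of earlier steps, and the
\textit{weights} \(\alpha, \beta\) are real numbers that do not depend on the
inputs. Designating \(m\) of the values as outputs gives a linear map
\(x \mapsto Ax\), and we speak of a scheme for the \(m \times n\) matrix \(A\).
Its \textit{size} is the number of steps, and its \textit{depth} is the length
of the longest chain of dependent steps. The scheme is \textit{positive} if
no weight is negative.

Positive schemes can be composed and added. Permutations are free, a nonnegative
diagonal matrix takes one step per entry, and a nonnegative combination of
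\(k \geq 2\) values takes size \(\bigO{k}\) and depth \(\bigO{\log k}\). A scheme
for a matrix gives one for each submatrix, by setting inputs to zero and
discarding outputs. We need two more closure properties. The first is the
transposition principle (see \cite{Bostan2003}), with the depth controlled in
the manner of \cite{Hoover1984}.

\begin{lemma}\label{lemma:closure}
Suppose that an \(m \times n\) matrix \(A\) has a positive scheme of size \(S\)
and depth \(D \geq 1\).
\begin{enumerate}
  \item[(a)] \(A^T\) has a positive scheme of size \(\bigO{S + m + n}\) and
    depth \(\bigO{D + \log m}\).
  \item[(b)] If every row of \(A\) sums to \(1\), then \(A\) has a scheme of
    size at most \(S\) and depth at most \(D\) in which each step is a convex
    combination. Its weights are obtained from the given ones by \(\bigO{S}\)
    additions, multiplications and divisions of nonnegative numbers.
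\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}.

Finally, let \(M\) be a power of two and index an \(M \times M\) matrix from
\(0\). The positions below the diagonal are partitioned into the
\textit{dyadic blocks}
\begin{equation}\label{dyadic}
  \{e, \ldots, e + h - 1\} \times \{e - h, \ldots, e - 1\},
\end{equation}
where \(h = 1, 2, 4, \ldots, M/2\) and \(e < M\) is a positive odd multiple of
\(h\). There are \(M/(2h)\) blocks of order \(h\), and each row meets at most
\(\log_2 M\) blocks.

\subsection{de Casteljau Subdivision}

Let \(C_n = \left[\binom{i}{j}\right]_{i, j = 0}^n\) be the lower triangular
Pascal matrix. Equation~\eqref{left-points} says that
\begin{equation}\label{pascal-form}
  c = \operatorname{diag}\left((1 - s)^i\right) \, C_n \,
  \operatorname{diag}\left(\left(\frac{s}{1 - s}\right)^j\right) b.
\end{equation}
The control points on \([s, 1]\), listed from the right, are given by the same
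formula with \(b\) reversed and \(s\) replaced by \(1 - s\)
(see \cite{Farin2002}). By the \textit{subdivision map} we mean the map from
\(b\) to both lists. Every row of its matrix sums to \(1\).

\section{Positive multipoint evaluation}\label{sec:evaluation}

Throughout this section \(N \geq 2048\) is a power of two, and
\begin{equation}\label{parameters}
  \nu = 8 \log_2 N, \qquad \delta = \frac{1}{8 \nu}, \qquad
  \theta = \exp(-\delta), \qquad \varepsilon = \frac{1}{2 N^4}.
\end{equation}
All implied constants in this section are absolute.

\subsection{Nearly Geometric Convolutions}

A small signed computation can be carried out on top of a large positive one.
The next lemma applies this idea from \cite{Hrubes2020} to the FFT.

\begin{lemma}\label{lemma:flat}
Let \(h \leq N/2\) be a power of two, and let \(T\) be a real \(h \times h\)
Toeplitz matrix whose entries are within \(\varepsilon\) of \(1\). Then \(T\)
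has a positive scheme of size \(\bigO{h \log N}\) and depth \(\bigO{\log N}\).
\end{lemma}

\begin{proof}
Write \(T = J + E\), where all entries of \(J\) are \(1\). Embed \(E\) in a
circulant of order \(2h\) with entries of modulus at most \(\varepsilon\). Then
\(Ex\) is obtained by padding \(x\) with zeros and applying an unnormalized
radix-two FFT, a diagonal matrix with entries of modulus at most
\(\varepsilon\), and the conjugate FFT. Separating real and imaginary parts
gives a scheme for \(E\), with signed weights, of size \(\bigO{h \log N}\) and
depth \(\bigO{\log N}\).

Define the \textit{gain} of each value in this scheme by \(g(x_j) = 1\) and
\(g(y) = \left|\alpha\right| g(y') + \left|\beta\right| g(y'')\) for a
step~\eqref{step}. A stage of an FFT forms numbers \(a \pm \omega b\) with
\(\left|\omega\right| = 1\), so it multiplies the largest gain by less than
\(4\). The diagonal matrix multiplies it by at most \(2 \varepsilon\). There are
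\(2 \log_2 (2h)\) stages, so each output has gain at most
\(2 \varepsilon (2h)^4 \leq 1\).

Let \(\sigma = \sum_j x_j\). In place of each value \(y\) we compute the pair
\begin{equation}
  y_{+} = g(y) \sigma + y, \qquad y_{-} = g(y) \sigma - y.
\end{equation}
For an input these are \(\sigma + x_j\) and \(\sum_{i \neq j} x_i\). To get the
latter sums, arrange the inputs in a balanced binary tree and compute all subtree
sums. Then descend the tree: the sum outside a node is the sum outside its
parent plus the sum in its sibling. This takes size \(\bigO{h}\) and depth
\(\bigO{\log N}\).

For a step with \(\alpha, \beta \geq 0\) we have
\(y_{\pm} = \alpha y'_{\pm} + \beta y''_{\pm}\). If \(\alpha < 0\), the term
\(\alpha y'_{\pm}\) is replaced by \(\left|\alpha\right| y'_{\mp}\), and
likewise for \(\beta\). So each signed step becomes two positive steps. For the
output \(y = (Ex)_i\) we finish with
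\((Tx)_i = y_{+} + (1 - g(y)) \sigma\), which is a positive step because
\(g(y) \leq 1\).
\end{proof}

\begin{lemma}\label{lemma:geometric}
Let \(M \leq N\), and let \(q_j = \kappa \theta^j (1 + \varepsilon_j)\) for
\(0 \leq j < M\), where \(\kappa > 0\) and
\(-\varepsilon \leq \varepsilon_j \leq \varepsilon\). The lower triangular
Toeplitz matrix with first column \((q_0, \ldots, q_{M - 1})\) has a positive
scheme of size \(\bigO{M \log^2 N}\) and depth \(\bigO{\log N}\).
\end{lemma}

\begin{proof}
Extending the sequence with \(\varepsilon_j = 0\), we may assume that \(M\) is a
power of two. Since \(\theta^{i - j} = \theta^i \theta^{-j}\), positive diagonal
scalings reduce the entries to \(1 + \varepsilon_{i - j}\). Apply
Lemma~\ref{lemma:flat} to each dyadic block. The blocks of one order cost
\(\bigO{M \log N}\) steps in total, and there are \(\log_2 M\) orders. Each
output is the sum of a diagonal term and at most \(\log_2 M\) block outputs.
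\end{proof}

\subsection{A Multiplier with Prescribed Zeros}

If \(Q(-w_k) = 0\), then the even part of a product \(FQ\) takes the value
\(F(w_k) Q(w_k) / 2\) at \(w_k\). For positive \(w_k\), the polynomial
\(\prod_k (w + w_k)\) has these zeros and has positive coefficients, but
Lemma~\ref{lemma:geometric} does not apply to it. We now construct a
multiplier to which it does apply.

\begin{lemma}\label{lemma:multiplier}
Let \(1 \leq m \leq N\), let \(w_1, \ldots, w_m \in [1, \theta^{-1})\), and put
\(H = \nu (m + 1)\). There is a Laurent series
\(Q(w) = \sum_{j \in \mathbf{Z}} q_j w^j\), convergent for
\(\theta < \left|w\right| < \theta^{-1}\), and a constant \(\kappa > 0\) such that
\begin{enumerate}
  \item[(i)] \(Q(-w_k) = 0\) for \(k = 1, \ldots, m\);
  \item[(ii)] \(q_j = q_{-j} > 0\) for all \(j\);
  \item[(iii)] \(q_j = \kappa \theta^j (1 + \varepsilon_j)\) with
    \(\left|\varepsilon_j\right| \leq \varepsilon\) for \(j \geq \nu\);
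  \item[(iv)] \(q_j = \kappa \theta^j\) for \(j \geq H\).
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(X(w) = (2 + w + w^{-1})/4\) and \(\xi = X(\theta)\). The rational function
\begin{equation}\label{poisson}
  P(w) = \frac{1 - \theta^2}{(1 - \theta w)(1 - \theta / w)}
  = \frac{1 - \theta^2}{4 \theta \left(\xi - X(w)\right)}
\end{equation}
has the expansion \(\sum_j \theta^{\left|j\right|} w^j\) on the stated annulus.
Define
\begin{equation}\label{q-definition}
  \Psi(t) = \prod_{k = 1}^m \left(1 - \frac{(1 - t)^{\nu}}{X(w_k)^{\nu}}\right),
  \qquad Q = P \, X^{\nu} \, \Psi(X).
\end{equation}
Since \(1 - X(-w) = X(w)\), the \(k\)th factor of \(\Psi(X)\) vanishes at
\(-w_k\). This gives (i). For the other claims we write
\begin{equation}\label{q-split}
  Q = \Psi(\xi) P X^{\nu} + R, \qquad
  R = P X^{\nu} \left(\Psi(X) - \Psi(\xi)\right).
\end{equation}
By \eqref{poisson}, \(R\) is a real polynomial in \(X\) of degree \(H - 1\).
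Hence \(R = \sum_{\left|j\right| < H} R_j w^j\) with \(R_j = R_{-j}\) real. We
will show that \(R\) is tiny on the circle \(\left|w\right| = \theta^{-2}\).

Two preliminary facts are needed. The first is that
\((1 + 4 \delta)^{\nu} \leq \exp(1/2) < 2\). The second follows from
\(X(w_k) \geq 1\) and \(m 2^{1 - \nu} \leq 1\):
\begin{equation}\label{psi-near-one}
  \left|1 - t\right| \leq \tfrac{1}{2} + 2 \delta \quad \Longrightarrow \quad
  \left|\Psi(t) - 1\right| \leq \left(1 + 2^{1 - \nu}\right)^m - 1
  \leq 4 m 2^{-\nu}.
\end{equation}
This applies to \(t = \xi\), because \(\xi - 1 = \sinh^2(\delta/2) < 1/2\). In
particular \(1/2 \leq \Psi(\xi) \leq 2\).

Now let \(\left|w\right| = \theta^{-2}\), and put
\(x = X(w / \left|w\right|) \in [0, 1]\). Then
\(\left|X(w) - x\right| \leq \sinh(2 \delta)/2 \leq 2 \delta\). We claim that
\begin{equation}\label{two-cases}
  \left|X(w)\right|^{\nu} \left|\Psi(X(w)) - \Psi(\xi)\right|
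  \leq 16 m 2^{-\nu}.
\end{equation}
If \(x \geq 1/2\), then \(\left|X(w)\right|^{\nu} \leq 2\), and
\eqref{psi-near-one} applies to both \(X(w)\) and \(\xi\). This gives
\eqref{two-cases}.

If \(x < 1/2\), then \(\left|X(w)\right|^{\nu} \leq 2^{1 - \nu}\), so it is enough
to show that \(\left|\Psi(X(w))\right| \leq 1\). Here
\(1 - X(w) = (1 - x)(1 + \eta)\) with \(\left|\eta\right| \leq 4 \delta\), and so
\((1 + \eta)^{\nu} = 1 + \zeta\) with \(\left|\zeta\right| \leq 1\). Put
\(\lambda_k = (1 - x)^{\nu} / X(w_k)^{\nu} \in [0, 1]\). The \(k\)th factor of
\(\Psi(X(w))\) has modulus
\begin{equation}
  \left|1 - \lambda_k (1 + \zeta)\right| \leq
  (1 - \lambda_k) + \lambda_k \left|\zeta\right| \leq 1.
\end{equation}
This proves \eqref{two-cases} in the second case.

On the same circle, \(\left|1 - \theta w\right| \geq \theta^{-1} - 1 \geq \delta\)
and \(\left|1 - \theta / w\right| \geq 1 - \theta^3 \geq 1 - \theta^2\). Thus
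\(\left|P(w)\right| \leq 1/\delta = 8 \nu\). Cauchy's estimate and the symmetry of
\(R\) now give
\begin{equation}\label{r-bound}
  \left|R_j\right| \leq 128 \, \nu m 2^{-\nu} \theta^{2 \left|j\right|}.
\end{equation}

It remains to examine the first term of \eqref{q-split}. We have
\(X^{\nu} = \sum_{\left|i\right| \leq \nu} \pi_i w^i\) with
\(\pi_i = \pi_{-i} \geq 0\) and \(\sum \pi_i = 1\). So the \(j\)th coefficient of
that term is
\begin{equation}
  a_j = \Psi(\xi) \sum_{\left|i\right| \leq \nu} \pi_i \theta^{\left|j - i\right|}
  \geq \tfrac{1}{2} \theta^{\nu} \theta^{\left|j\right|}
  \geq \tfrac{1}{4} \theta^{\left|j\right|}.
\end{equation}
For \(j \geq \nu\) it equals \(\kappa \theta^j\), where
\(\kappa = \Psi(\xi) \xi^{\nu}\). By \eqref{r-bound} and \eqref{parameters},
\begin{equation}
  \frac{\left|R_j\right|}{a_j} \leq 512 \, \nu m 2^{-\nu}
  \leq \frac{4096 \log_2 N}{N^7} \leq \varepsilon.
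\end{equation}
Since \(q_j = a_j + R_j\), this proves (ii) and (iii). Claim (iv) holds because
\(R_j = 0\) for \(j \geq H\).
\end{proof}

The series \(Q\) is infinite, but its tails are exactly geometric and can be
summed in closed form. This is why the next lemma has no truncation error. By the
\textit{length} of a polynomial we mean the number of coefficients stored.

\begin{lemma}\label{lemma:halving}
Let \(w_1, \ldots, w_m > 0\) satisfy \(\max w_k / \min w_k < \theta^{-1}\). Put
\(H = \nu (m + 1)\), and suppose that \(L + 2H + 1 \leq N\). There is a positive
scheme of size \(\bigO{(L + H) \log^2 N}\) and depth \(\bigO{\log N}\) that maps a
polynomial \(F\) of length \(L\) to a polynomial \(G\) of length
\(L' \leq L/2 + H + 1\) such that
\begin{equation}\label{recover}
  F(w_k) = \alpha_k G\left(w_k^2\right) + \beta_k G_0 + \beta_k' G_{L' - 1},
  \qquad k = 1, \ldots, m.
\end{equation}
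Here \(G_0\) and \(G_{L' - 1}\) are the first and last coefficients of \(G\), and
\(\alpha_k, \beta_k, \beta_k'\) are positive and independent of \(F\).
\end{lemma}

\begin{proof}
Multiplying the variable by a positive constant is a positive diagonal
scaling of the coefficients. We can do this for both \(F\) and \(G\), so we may
assume that \(w_k \in [1, \theta^{-1})\). Take \(Q\) from
Lemma~\ref{lemma:multiplier} and expand
\begin{equation}
  F(w) Q(w) = \sum_{i \in \mathbf{Z}} g_i w^i, \qquad
  g_i = \sum_{j = 0}^{L - 1} q_{i - j} F_j.
\end{equation}

The values \(g_i\) with \(-H \leq i \leq L + H\) are obtained by applying the
Toeplitz matrix \([q_{i - j}]\) of order \(M = L + 2H + 1\) to the coefficients of
\(F\), padded with zeros. The band \(\left|i - j\right| < \nu\) is positive by (ii),
and we apply it directly in \(\bigO{\nu M}\) steps. The triangle
\(i - j \geq \nu\) is covered by (iii) and Lemma~\ref{lemma:geometric}. So is the
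opposite triangle, after reversing the order of rows and columns. This gives the
stated size and depth.

Put \(a = -H/2\), which is an integer, and
\(b = \lceil (L - 1 + H)/2 \rceil\). Define
\(G(v) = \sum_{i = a}^b g_{2i} v^{i - a}\). Its coefficients have all been
computed, and its length is \(b - a + 1 \leq L/2 + H + 1\). By (iv),
\(g_{i + 1} = \theta g_i\) for \(i \geq 2b\), and \(g_{i - 1} = \theta g_i\) for
\(i \leq 2a\). Let \(v = w_k^2 \in [1, \theta^{-2})\). Averaging the values of
\(FQ\) at \(w_k\) and \(-w_k\) and using (i), we find
\begin{equation}
  \frac{F(w_k) Q(w_k)}{2} = \sum_{i \in \mathbf{Z}} g_{2i} v^i
  = v^a G(v) + \frac{\theta^2 v^a}{v - \theta^2} \, g_{2a}
  + \frac{\theta^2 v^{b + 1}}{1 - \theta^2 v} \, g_{2b}.
\end{equation}
The three multipliers on the right are positive, and \(Q(w_k) > 0\) by (ii).
Dividing by \(Q(w_k)/2\) gives \eqref{recover}.
\end{proof}

\subsection{Algorithm Specified}

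Let \(f\) have length \(n \geq 2\), and fix nodes \(0 < z_1 \leq \cdots \leq z_m\).
Let \(N\) be the least power of two with \(N \geq \max(6n, 2048)\), and put
\(r = \lceil \log_2 n \rceil\) and \(\mu = n / \nu^2\).

Each use of Lemma~\ref{lemma:halving} squares the nodes, which spreads them apart.
It also shortens the polynomial, which leaves room for fewer nodes in the next
use. We therefore split the nodes as we go. For \(0 \leq l \leq r\), two indices
\(k\) belong to the same \textit{group of level \(l\)} if they give the same pair
\begin{equation}\label{labels}
  \left(\left\lfloor \frac{2^l \ln (z_k / z_1)}{\delta} \right\rfloor, \;
  \left\lfloor \frac{2^l k}{\mu} \right\rfloor\right).
\end{equation}
Each group of level \(l + 1\) lies in a single group of level \(l\).

\begin{algorithm}[H]
  \caption{\textit{Positive evaluation at the fixed nodes
    \(z_1, \ldots, z_m\).}}
  \label{alg:pos-eval}
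  \begin{algorithmic}
    \Function{\(y = \mathtt{PosEval}_z\)}{$f$}
      \State \(F_{\Gamma} = f\) for every group \(\Gamma\) of level \(0\)
      \For{\(l = 0, \ldots, r - 1\) and every group \(\Gamma\) of level \(l\)}
        \State compute \(G_{\Gamma}\) from \(F_{\Gamma}\) by
          Lemma~\ref{lemma:halving}, for the points \(z_k^{2^l}\) with
          \(k \in \Gamma\)
        \State \(F_{\Gamma'} = G_{\Gamma}\) for every group
          \(\Gamma' \subseteq \Gamma\) of level \(l + 1\)
      \EndFor
      \For{\(k = 1, \ldots, m\)}
        \State \(y_k = F_{\Gamma}\big(z_k^{2^r}\big)\), summed directly, where
          \(\Gamma \ni k\) has level \(r\)
        \For{\(l = r - 1, \ldots, 0\)}
          \State update \(y_k\) by \eqref{recover}, for the group of level \(l\)
            that contains \(k\)
        \EndFor
      \EndFor
    \EndFunction
  \end{algorithmic}
\end{algorithm}

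The groups and the weights depend only on \(n\) and the nodes, so this algorithm
is a scheme.

\begin{theorem}\label{thm:vandermonde}
Let \(n \geq 2\), let \(0 < z_1 \leq \cdots \leq z_m\), and put
\(\Lambda = \ln (z_m / z_1)\). The \(m \times n\) Vandermonde matrix
\(\big[z_k^j\big]\), \(0 \leq j < n\), has a positive scheme of size
\begin{equation}
  \bigO{n (1 + \Lambda) \log^4 n + m \log^5 n}
\end{equation}
and depth \(\bigO{\log^2 n}\).
\end{theorem}

\begin{proof}
We first check the hypotheses of Lemma~\ref{lemma:halving}. In a group of level
\(l\), the first entry of \eqref{labels} ensures that any two of the points
\(z_k^{2^l}\) have ratio less than \(\theta^{-1}\). The second ensures that the
group has at most \(\mu 2^{-l} + 1\) members, so
\begin{equation}
  H \leq \frac{n}{\nu 2^l} + 2 \nu.
\end{equation}
Let \(L_l\) be the largest length of a polynomial \(F_{\Gamma}\) of level \(l\).
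From \(L_0 = n\) and \(L' \leq L/2 + H + 1\), induction gives
\begin{equation}\label{lengths}
  L_l \leq \left(1 + \frac{2l}{\nu}\right) \frac{n}{2^l} + 6 \nu
  \leq \frac{2n}{2^l} + 6 \nu,
\end{equation}
where we used \(l \leq r \leq \nu / 8\). The induction can proceed at each level
because
\begin{equation}\label{windows}
  L_l + 2H + 1 \leq \frac{3n}{2^l} + 11 \nu \leq N.
\end{equation}
By \eqref{recover}, the update at level \(l\) leaves
\(y_k = F_{\Gamma}\big(z_k^{2^l}\big)\). So the algorithm ends with
\(y_k = f(z_k)\), and all of its steps are positive.

Both entries of \eqref{labels} are nondecreasing in \(k\). Hence the number of
groups of level \(l\) is at most \(1 + 2^l (\Lambda / \delta + m / \mu)\). It is
also at most \(m\). We use the first bound for the term \(3n/2^l\) of
\eqref{windows} and the second for the term \(11 \nu\). The sum of
\(L + 2H + 1\) over the groups of one level is then at most
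\begin{equation}
  3n \left(1 + 8 \nu \Lambda + \frac{m \nu^2}{n}\right) + 11 \nu m
  = \bigO{n (1 + \Lambda) \log n + m \log^2 n}.
\end{equation}
Lemma~\ref{lemma:halving} contributes a factor \(\bigO{\log^2 n}\), and there are
\(\bigO{\log n}\) levels. By \eqref{lengths}, \(L_r = \bigO{\log n}\), so the final
loop adds \(\bigO{m \log n}\) steps. This gives the size. Each level has depth
\(\bigO{\log n}\), and so does the final loop.
\end{proof}

\section{Fast de Casteljau}\label{sec:fast}

\subsection{Algorithm Specified}\label{sec:fast-specified}

The usual passage from evaluation to subdivision is by interpolation, which
has negative weights. We use quadrature instead. Let \(t_1, \ldots, t_h\) and
\(\omega_1, \ldots, \omega_h\) be the nodes and weights of the Gauss--Legendre
rule on \([0, 1]\). The weights are positive, the nodes lie in \((0, 1)\)
symmetrically about \(1/2\), and the rule is exact up to degree \(2h - 1\).

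\begin{lemma}\label{lemma:beta}
For \(h \geq 2\), the matrix
\(W_h = \left[1/(a + b + 1)!\right]_{a, b = 0}^{h - 1}\) has a positive scheme of
size \(\bigO{h \log^5 h}\) and depth \(\bigO{\log^2 h}\).
\end{lemma}

\begin{proof}
By Euler's beta integral and the exactness of the rule,
\begin{equation}\label{beta}
  \frac{1}{(a + b + 1)!} = \int_0^1 \frac{t^a}{a!} \frac{(1 - t)^b}{b!} \, dt
  = \sum_{k = 1}^h \frac{t_k^a}{a!} \, \omega_k \, \frac{(1 - t_k)^b}{b!}.
\end{equation}
Thus \(W_h\) is a product of positive diagonal matrices, the Vandermonde matrix
with nodes \(1 - t_k\), and the transpose of the one with nodes \(t_k\).

The \(t_k\) are the zeros of the shifted Legendre polynomial
\begin{equation}
  \sum_{j = 0}^h (-1)^j \binom{h}{j} \binom{h + j}{j} t^j
  = 1 - h(h + 1) t + \cdots,
\end{equation}
so \(\sum_k 1/t_k = h(h + 1)\). Hence every \(t_k\), and by symmetry every
\(1 - t_k\), lies between \(1/(h(h + 1))\) and \(1\). Now apply
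Theorem~\ref{thm:vandermonde} with \(\Lambda = \bigO{\log h}\), and
Lemma~\ref{lemma:closure}(a).
\end{proof}

\begin{algorithm}[H]
  \caption{\textit{Positive subdivision (control points on \([0, s]\)).}}
  \label{alg:fast}
  \begin{algorithmic}
    \Function{\(c = \mathtt{FastDeCasteljau}\)}{$b, s$}
      \State let \(M\) be the least power of two with \(M > n\)
      \State \(x_j = \frac{1}{j!} \left(\frac{s}{1 - s}\right)^j b_j\) for
        \(0 \leq j \leq n\), and \(x_j = 0\) for \(n < j < M\)
      \State \(y = x\)
      \For{\(h = 1, 2, 4, \ldots, M/2\) and \(e = h, 3h, \ldots, M - h\)}
        \State \(v = W_h \left(x_{e - 1}, x_{e - 2}, \ldots, x_{e - h}\right)^T\)
          \Comment{Lemma~\ref{lemma:beta}; \(W_1 = [1]\)}
        \State \(y_{e + a} = y_{e + a} + v_a\) for \(0 \leq a < h\)
      \EndFor
      \State \(c_i = (1 - s)^i \, i! \, y_i\) for \(0 \leq i \leq n\)
    \EndFunction
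  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let \(n \geq 2\) and \(0 < s < 1\). The Pascal matrix \(C_n\) and the subdivision
map of degree \(n\) at \(s\) have positive schemes of size \(\bigO{n \log^6 n}\) and
depth \(\bigO{\log^2 n}\), with absolute implied constants. The only weights that
depend on \(s\) are
\begin{equation}\label{s-weights}
  s^i, \quad (1 - s)^i, \quad \left(\frac{s}{1 - s}\right)^{\pm i}
  \qquad (0 \leq i \leq n).
\end{equation}
Consequently, the control points of both pieces of a B\'ezier curve of degree
\(n\) can be constructed exactly with \(\bigO{n \log^6 n}\) convex combinations of
two points, in \(\bigO{\log^2 n}\) rounds.
\end{theorem}

\begin{proof}
We have \(C_n = \operatorname{diag}(i!) \, T \operatorname{diag}(1/j!)\), where
\(T\) is lower triangular with entries \(1/(i - j)!\). Extend \(T\) to order \(M\).
In the dyadic block \eqref{dyadic}, write \(i = e + a\) and \(j = e - 1 - b\). Then
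\(i - j = a + b + 1\), so the block is \(W_h\) with its columns reversed. The
diagonal of \(T\) consists of ones. Hence the loop in Algorithm~\ref{alg:fast}
computes \(y = Tx\), and the output is correct by \eqref{pascal-form}.

By Lemma~\ref{lemma:beta}, the \(M/(2h)\) blocks of order \(h\) take
\(\bigO{M \log^5 M}\) steps together, and there are \(\log_2 M\) orders. All blocks
read from \(x\), and each \(y_i\) is updated at most \(\log_2 M\) times. So the
depth is \(\bigO{\log^2 M}\).

A second run, with \(b\) reversed and \(1 - s\) in place of \(s\), gives the other
piece. If the factorials are applied in steps of their own, then \(s\) enters only
through \eqref{s-weights}. The last assertion is Lemma~\ref{lemma:closure}(b).
\end{proof}

It is essential that the points combined need not be neighbors. Suppose that the
matrix in \eqref{pascal-form} is a product of \(k\) invertible matrices, each of
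which replaces one point by a combination with an adjacent point. In the Bruhat
decomposition with respect to the upper triangular matrices, each factor lies in
a cell of length at most \(1\), so the product lies in a cell of length at most
\(k\). But the lower left corner minors of \(C_n\) are nonzero multiples of
Vandermonde determinants. This places the product in the largest cell, and so
\(k \geq n(n + 1)/2\).

\subsection{Related Operations}

Other standard operations on B\'ezier curves (see \cite{Farin2002}) reduce to the
same two matrices.

\begin{corollary}\label{cor:related}
Let \(n \geq 2\). Each of the following maps has a positive scheme of the stated
size. The depth is \(\bigO{\log^2 n}\) in (a), (c) and (d), and
\(\bigO{\log^2 r}\) in (b).
\begin{enumerate}
  \item[(a)] Conversion of a polynomial of degree \(n\) from monomial to Bernstein
    form, and the Taylor shift \(f(x) \mapsto f(x + t)\) for a given \(t > 0\):
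    size \(\bigO{n \log^6 n}\).
  \item[(b)] Degree elevation from \(n\) to \(n + r\), where \(r \geq 2\): size
    \(\bigO{(n + r) \log^6 r}\).
  \item[(c)] Evaluation of a B\'ezier curve of degree \(n\) at \(m\) prescribed
    parameters in \([\eta, 1 - \eta]\), where \(0 < \eta \leq 1/2\): size
    \(\bigO{n \log (1/\eta) \log^4 n + m \log^5 n}\).
  \item[(d)] Subdivision of a B\'ezier simplex of degree \(n\) and fixed dimension
    \(d\) at an interior point: size \(\bigO{n^d \log^6 n}\). Here the implied
    constants depend on \(d\).
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The two matrices are \(C_n \operatorname{diag}\big(\binom{n}{j}^{-1}\big)\) and
\(\operatorname{diag}(t^{-j}) \, C_n^T \operatorname{diag}(t^i)\).

(b) Up to positive diagonal scalings, the matrix is
\(\big[\binom{r}{i - j}\big]\). Let \(Z\) reverse the order of \(r\) coordinates.
Counting subsets of size \(a + b + 1\) by their \((a + 1)\)st element gives
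\begin{equation}
  \binom{r}{a + b + 1} = \sum_{k = 0}^{r - 1} \binom{k}{a} \binom{r - 1 - k}{b}
  = \left(C_{r - 1}^T Z C_{r - 1}\right)_{ab}, \qquad 0 \leq a, b < r.
\end{equation}
Split the columns into ranges \(e \leq j < e + r\), padding the last one. The
nonzero rows of such a range satisfy \(e \leq i < e + 2r\). For \(i \geq e + r\),
take \(a = i - e - r\) and \(b = e + r - 1 - j\), so that \(a + b + 1 = i - j\). For
\(i < e + r\), take \(a = e + r - 1 - i\) and \(b = j - e\), so that
\(a + b + 1 = r - (i - j)\). Each range therefore needs two products with
\(C_{r - 1}^T Z C_{r - 1}\). There are \(\lceil (n + 1)/r \rceil\) ranges, and each
output receives terms from at most two.

(c) Write \(p(s) = (1 - s)^n \sum_j \binom{n}{j} b_j z^j\) with \(z = s/(1 - s)\),
and apply Theorem~\ref{thm:vandermonde} with \(\Lambda \leq 2 \ln (1/\eta)\).

(d) Each of the \(d + 1\) pieces arises by moving one vertex of the parameter
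simplex to the given point. This can be done in \(d\) moves, each toward one of the
other vertices. A move acts as a univariate subdivision, of degree at most \(n\),
on every line of the control net parallel to the edge in question. These lines
partition the \(\binom{n + d}{d}\) control points.
\end{proof}

\section{\texorpdfstring{\(K\)}{K}-Compensated fast de Casteljau}
\label{sec:compensated}

\subsection{Algorithm Specified}

As in \cite{Hermes2019}, we keep \(K\) floating point numbers for each value and
pass the round-off from one of them down to the next. Here the weights must be
stored in this form too.

A \textit{\(K\)-word} \(\widehat{y}\) is a list of \(K\) floating point numbers. In
formulas it stands for their exact sum, and \(\|\widehat{y}\|\) denotes the sum of
their absolute values. A floating point input is padded with zeros. We assume
that each weight \(\alpha \geq 0\) is supplied as a \(K\)-word with
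\begin{equation}\label{weight-accuracy}
  \left|\widehat{\alpha} - \alpha\right| \leq 2 \mach^K \alpha, \qquad
  \|\widehat{\alpha}\| \leq (1 + 4 \mach) \alpha.
\end{equation}
Rounding \(\alpha\), then rounding the remainder, and so on, achieves this. The
weights \eqref{s-weights} can be prepared for a new \(s\) with \(\bigO{n}\)
operations on numbers of \(K \log_2 (1/\mach) + \bigO{\log n}\) bits.

\begin{algorithm}[H]
  \caption{\textit{\(K\)-compensated form of the step
    \(y = \alpha y' + \beta y''\).}}
  \label{alg:comp-step}
  \begin{algorithmic}
    \Function{\(\widehat{y} = \mathtt{CompStep}\)}{$\widehat{\alpha},
        \widehat{y}', \widehat{\beta}, \widehat{y}''$}
      \State let \(a\) list both outputs of
        \(\mathtt{TwoProd}(\widehat{\alpha}_i, \widehat{y}'_j)\) and
        \(\mathtt{TwoProd}(\widehat{\beta}_i, \widehat{y}''_j)\) for
        \(1 \leq i, j \leq K\)
      \For{\(i = 1, \ldots, K\)}
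        \State apply \texttt{VecSum} to \(a\)
        \State store the rounded sum in \(\widehat{y}_i\) and keep only the error
          terms in \(a\)
      \EndFor
    \EndFunction
  \end{algorithmic}
\end{algorithm}

The \textit{\(K\)-compensated form} of a scheme performs every step with
\texttt{CompStep} and applies \texttt{SumK} to every output. The list \(a\) has at
most \(4K^2\) entries, so a step takes \(\bigO{K^3}\) flops. No instruction
branches on the data.

\subsection{Error bound for subdivision}

For a value \(y\) of a positive scheme, let \(\widetilde{y}\) be the value that it
takes when all inputs are replaced by their absolute values.

\begin{lemma}\label{lemma:rounding}
Let a positive scheme have depth \(D \geq 1\) with \(44 K^2 D \mach \leq 1\), and let
its weights satisfy \eqref{weight-accuracy}. If no underflow or overflow occurs,
then every \(K\)-word in its \(K\)-compensated form satisfies
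\begin{equation}
  \|\widehat{y}\| \leq 2 \widetilde{y}, \qquad
  \left|\widehat{y} - y\right| \leq 3 D \gamma_{4K^2}^K \, \widetilde{y}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}.

\begin{theorem}\label{thm:compensated}
Let \(n \geq 2\), \(K \geq 1\) and \(0 < s < 1\), and let \(b_0, \ldots, b_n\) be
floating point numbers. Let \(D = \bigO{\log^2 n}\) be the depth of the scheme in
Theorem~\ref{thm:main}. Suppose that its weights are supplied as in
\eqref{weight-accuracy}, that \(44 K^2 D \mach \leq 1\), and that no underflow or
overflow occurs. Then its \(K\)-compensated form takes \(\bigO{K^3 n \log^6 n}\)
flops and returns floating point numbers \(\widehat{c}_i\) with
\begin{equation}\label{final-bound}
  \left|\widehat{c}_i - c_i\right| \leq
  \left(\mach + 3 \gamma_K^2\right) \left|c_i\right| +
  8 D \gamma_{4K^2}^K \sum_{j = 0}^i \left|b_j\right| B_{j, i}(s),
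  \qquad 0 \leq i \leq n.
\end{equation}
The control points on \([s, 1]\) satisfy the corresponding bound.
\end{theorem}

\begin{proof}
The flop count follows from the size of the scheme. Let \(y = c_i\) be an output.
Since the scheme is exact,
\(\widetilde{y} = \sum_j \left|b_j\right| B_{j, i}(s)\). By \eqref{sum-k} and
\(\mach + 3 \gamma_K^2 \leq 1\),
\begin{align}
  \left|\widehat{c}_i - y\right| &\leq
    \left(\mach + 3 \gamma_K^2\right) \left|\widehat{y}\right| +
    \gamma_{2K - 2}^K \|\widehat{y}\| + \left|\widehat{y} - y\right| \\
  &\leq \left(\mach + 3 \gamma_K^2\right) \left|y\right| +
    \gamma_{4K^2}^K \|\widehat{y}\| + 2 \left|\widehat{y} - y\right|.
\end{align}
By Lemma~\ref{lemma:rounding}, the last two terms add up to at most
\((2 + 6D) \gamma_{4K^2}^K \widetilde{y} \leq 8 D \gamma_{4K^2}^K \widetilde{y}\).
\end{proof}

For \(c_i \neq 0\), dividing \eqref{final-bound} by \(\left|c_i\right|\) gives
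\eqref{new-bound}. The same proof applies to every scheme in
Corollary~\ref{cor:related}. For fixed \(K\), the subdivision methods compare as
follows.
\begin{center}
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{lcc}
    Method & Flops & Multiplier of \(\cond_i\) \\
    \hline
    de Casteljau & \(\bigO{n^2}\) & \(\bigO{n \mach}\) \\
    \(K\)-compensated de Casteljau (\cite{Hermes2019}) & \(\bigO{n^2}\) &
      \(\bigO{n^K \mach^K}\) \\
    FFT (\cite{Wozny2025}) & \(\bigO{n \log n}\) & none known \\
    Theorem~\ref{thm:compensated}, weights supplied & \(\bigO{n \log^6 n}\) &
      \(\bigO{\mach^K \log^2 n}\)
  \end{tabular}
\end{center}

\section{Future Work}

The algorithms above have not been implemented. Their constants and logarithmic
factors are far too large to compete at the degrees used in design. Weights such
as \(n!\) also require a wider exponent range than IEEE double precision
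offers. It is natural to ask whether \(\bigO{n \log n}\) convex combinations
suffice, and whether the table of weights can be prepared in nearly linear time.

Two extensions remain open here. One is to remove the dependence on \(\Lambda\) from
Theorem~\ref{thm:vandermonde}. The other is to treat the de Boor algorithm with
arbitrary knots, for which we have no substitute for \eqref{beta}.

\appendix

\section{Proof Details}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lemma:closure}]
(a) View the scheme as a directed graph in which each step has two weighted
incoming edges. Join each output to a sink of its own by an edge of weight \(1\).
Then \(A_{ij}\) is the sum, over all paths from input \(j\) to sink \(i\), of the
product of the weights on the path. Discard the vertices from which no sink can be
reached. A discarded input corresponds to a zero row of \(A^T\).

To apply \(A^T\), place the new inputs at the sinks and work backward. If the edges
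leaving \(v\) have weights \(\alpha_e\) and end at \(w_e\), set
\(v^* = \sum_e \alpha_e w_e^*\). Using one step for each product and one for each
addition gives size \(\bigO{S + m + n}\).

To control the depth, let \(\pi(v)\) be the number of paths from \(v\) to a sink.
For a vertex that is not a sink, \(\pi(v) = \sum_e \pi(w_e)\). Also
\(\pi(v) \leq m 2^D\), since a path followed backward from a sink involves at most
\(D\) binary choices. By Kraft's inequality, the sum for \(v^*\) can be arranged in
a binary tree in which term \(e\) has depth at most
\(\lceil \log_2 (\pi(v) / \pi(w_e)) \rceil\). Passing from \(w_e^*\) to \(v^*\)
then takes at most \(2 + \log_2 (\pi(v) / \pi(w_e))\) steps. The logarithms
telescope along any path, so the depth is at most \(2(D + 1) + D + \log_2 m\).

(b) Let \(y^{\circ}\) be the value of \(y\) when all inputs equal \(1\). Each \(y\)
is a linear form with nonnegative coefficients. So if \(y^{\circ} = 0\), then \(y\)
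vanishes identically and can be omitted. For the remaining steps,
\begin{equation}
  \frac{y}{y^{\circ}} =
  \frac{\alpha (y')^{\circ}}{y^{\circ}} \cdot \frac{y'}{(y')^{\circ}} +
  \frac{\beta (y'')^{\circ}}{y^{\circ}} \cdot \frac{y''}{(y'')^{\circ}},
\end{equation}
where a term with an omitted value is dropped. This is a convex combination. The
inputs and outputs have \(y^{\circ} = 1\) and are unchanged. All \(y^{\circ}\) are
found by one run of the scheme.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:rounding}]
Write \(\gamma = \gamma_{4K^2}\). The hypothesis gives
\(4 \mach \leq \gamma \leq 1/(10 D)\). We show by induction that a value of depth
at most \(t \leq D\) satisfies
\begin{equation}\label{induction}
  \|\widehat{y}\| \leq \exp(5 \gamma t) \, \widetilde{y}, \qquad
  \left|\widehat{y} - y\right| \leq 3 t \gamma^K \widetilde{y}.
\end{equation}
This suffices, since \(\exp(5 \gamma D) < 2\). It holds for the inputs, with
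\(t = 0\).

Consider a step of depth \(t\). By positivity,
\(\widetilde{y} = \alpha \widetilde{y}' + \beta \widetilde{y}''\) is a sum of
nonnegative terms. The initial list in \texttt{CompStep} has the exact sum
\(\widehat{\alpha} \widehat{y}' + \widehat{\beta} \widehat{y}''\). The two outputs
of \(\mathtt{TwoProd}(a, b)\) have absolute values that add up to at most
\((1 + 2 \mach) \left|ab\right|\). So the sum \(A\) of the absolute values in the
list satisfies
\begin{equation}
  A \leq (1 + 2 \mach)(1 + 4 \mach) \exp(5 \gamma (t - 1)) \, \widetilde{y}
  \leq 2 \widetilde{y}.
\end{equation}
By Theorem~\ref{thm:oro}, the absolute values left in the list after \(i\) passes
add up to at most \(\gamma^i A\). Hence
\(\left|\widehat{y}_i\right| \leq (1 + \gamma) \gamma^{i - 1} A\), and
\begin{equation}
  \|\widehat{y}\| \leq \frac{1 + \gamma}{1 - \gamma} A \leq \exp(3 \gamma) A,
  \qquad
  \left|\widehat{y} - \widehat{\alpha} \widehat{y}' -
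  \widehat{\beta} \widehat{y}''\right| \leq \gamma^K A.
\end{equation}
Since \((1 + 2 \mach)(1 + 4 \mach) \leq \exp(2 \gamma)\), the first bound in
\eqref{induction} follows. For the second, \eqref{weight-accuracy} gives
\begin{align}
  \left|\widehat{y} - y\right| &\leq \gamma^K A +
    2 \mach^K \left(\alpha \|\widehat{y}'\| + \beta \|\widehat{y}''\|\right) +
    \alpha \left|\widehat{y}' - y'\right| +
    \beta \left|\widehat{y}'' - y''\right| \\
  &\leq \left(2 \gamma^K + 4 \mach^K + 3 (t - 1) \gamma^K\right) \widetilde{y}.
\end{align}
As \(4 \mach^K \leq \gamma^K\), this is at most \(3 t \gamma^K \widetilde{y}\).
\end{proof}

\end{document}
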